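\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}

\title{Logarithmic inapproximability of the Gaussian mixture NPMLE\\ under randomized Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider fitting a Gaussian location mixture to $N$ observations by nonparametric maximum likelihood. The empirical measure, used as the mixing distribution, is always within $\log N$ of the optimal average log-likelihood. We show that no polynomial-time algorithm improves this guarantee by more than a constant factor. The result assumes the randomized Gap Exponential Time Hypothesis and concerns worst-case data in dimension of order $\log N$. It applies to Wasserstein--Fisher--Rao descent with any polynomial-time choice of particles and steps.

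Under the same hypothesis, a likelihood gap of $\delta\log N$ requires time $N^{\Omega(\log\log(1/\delta))}$ for small fixed $\delta$, and a constant gap requires time $N^{\Omega(\log\log\log N)}$. The order $\log N$ is sharp. For each fixed $\delta$, reweighting means of resampled observations attains the gap $\delta\log N$ in polynomial time.

The proof turns a bounded-degree graph into an explicit probability density. This density is close to a Gaussian mixture if the graph is three-colorable, and far from every Gaussian mixture if the graph is far from three-colorable. It can be sampled without knowing a coloring.
\end{abstract}

\section{Introduction}
The nonparametric maximum likelihood estimator (NPMLE) of \citet{KW} solves a convex problem over probability measures. For Gaussian location mixtures, grid methods solve it at a cost that grows exponentially with the dimension. Particle methods avoid the grid, but they can stop at a suboptimal measure. We ask how close to the optimum any polynomial-time method can be guaranteed to come.

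Write $\phi$ for the standard Gaussian density, $M=\phi(0)$, and $f_\rho=\rho*\phi$. Given observations $X_1,\ldots,X_N\in\R^d$ and $\rho\in\mathcal P(\R^d)$, set
\begin{equation}\label{eq:loss}
 L_X(\rho)=-\frac1N\sum_{i=1}^N\log f_\rho(X_i),\qquad
 L_X^*=\inf_\rho L_X(\rho),\qquad
 g_\rho(x)=\frac1N\sum_{i=1}^N\frac{\phi(x-X_i)}{f_\rho(X_i)}.
\end{equation}
We call $L_X(\rho)-L_X^*$ the likelihood gap of $\rho$. Every fitted value $f_\rho(X_i)$ is at most $M$, and those of the empirical measure $P_N$ are at least $M/N$. Hence
\begin{equation}\label{eq:trivial}
 0\le L_X^*+\log M\le L_X(P_N)+\log M\le\log N.
\end{equation}
So a gap of $\log N$ requires no computation.

The Wasserstein--Fisher--Rao (WFR) descent of \citet{YWR} draws its particles from $P_N$. It then repeats the update
\begin{equation}\label{eq:wfr}
 \widetilde\rho=(\operatorname{id}+\eta\nabla g_\rho)_\#\rho,\qquad
 \rho^+=(1-\eta+\eta g_{\widetilde\rho})\,\widetilde\rho.
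\end{equation}
\citet{Wang} prove that, for small steps, the iterates converge from every initial measure. They also find triples of points in the plane on which the resampled particles converge to a suboptimal limit with probability tending to one. On products of their equilateral triangle, the limit from $P_N$ has a gap of order $\log N$ (Proposition~\ref{prop:triangle}). One might hope to do much better with another initialization or another algorithm.

We prove that only the constant factor can be improved. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), no polynomial-time algorithm attains a gap of $o(\log N)$ on all data sets with $d\le\log N$. It is equally hard to approximate the number $L_X^*$ within $o(\log N)$. In the other direction, a gap of $\delta\log N$ is attainable in polynomial time for each fixed $\delta>0$.

The main difficulty is the size of the gap. One could try to hide the solution of a hard problem at a single maximum of $g_\rho$. But one atom may explain only a tiny fraction of the data, and then missing it costs little likelihood. For a gap of order $\log N$, the data should resemble a sample from a mixture whose atoms all encode the solution. The reduction must produce such data without knowing the solution. We achieve this in three steps.

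First, we replace a three-coloring of a graph by a random string of bits, divided among $m$ parties. The string can be checked by tests that read at most eight bits each. The bits of any $m-1$ parties have an explicit law that does not depend on the coloring.

Second, we encode order $t\log t$ bits of one party in a Gaussian location in $\R^t$. The sample size will be exponential in the total dimension, so this packing is what makes the reduction fast enough. After Gaussian noise is added, the bits change the density by a relative amount at most $\tau=e^{-t^2/8}$. Each test can still be read with signal $\tau^A$, where $A$ does not depend on $m$.

Third, we expand the resulting mixture density in powers of $\tau$. The coloring first appears at order $\tau^m$. We delete the connected terms of that order and higher. What remains is a probability density that is defined for every graph. For $m$ much larger than $A$, the deleted terms are negligible compared with the signal of the tests.

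\subsection{Related work and attribution}
\citet{SGS} bound the error caused by restricting the multivariate NPMLE to a grid. \citet{PS} give certified algorithms on the line. \citet{GM} give a certified Fisher--Rao algorithm in every dimension, with a cost bound that is exponential in $d$. To our knowledge, no earlier result excludes a constant likelihood gap in polynomial time when the dimension grows.

\citet{TD} prove NP-hardness of maximum likelihood for spherical Gaussian mixtures with a prescribed number of components. That problem is not convex. Among convex problems over measures, Wasserstein barycenters are NP-hard \citep{AB}, whereas the log-concave MLE can be approximated in polynomial time \citep{DSS}. Maximizing $g_\rho$ is the problem of finding the mode of a Gaussian kernel density estimate. \citet{Lee} and \citet{LMW} give quasi-polynomial algorithms for it at constant relative error. The latter paper also proves NP-hardness for the box kernel.

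Local simulation of a proof is the idea behind zero-knowledge probabilistically checkable proofs \citep{KPT}. The closest precedents for our use of it are the hardness results of \citet{FK} for the chromatic number and of \citet{BG} for consistency of local density matrices. Our tests combine the array of share products of \citet{ISW} with the parity constraints of \citet{Tseitin}.

The packing step uses Riesz products over dissociated frequencies. Its $t\log t$ capacity is familiar from coin weighing \citep{ER}. Lemma~\ref{lem:polymer} is a simple case of the nonvanishing criteria for polymer models \citep{GK,KP}. We compare logarithms of partition functions by their Taylor coefficients, as in \citet{Barvinok}. The upper bound combines two standard arguments: sample means as candidate centers \citep{IKI}, and the entropy estimate for EM \citep{CT}. The new result is the lower bound.

Section~\ref{sec:main} states the results. Sections~\ref{sec:tests}--\ref{sec:density} carry out the three steps above. Section~\ref{sec:samples} passes to finite samples and proves the lower bound. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:consequences} returns to WFR descent and treats the rate--distortion function.

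\section{Main results}\label{sec:main}
Inputs are rational, and time is counted in bit operations. A randomized algorithm has \emph{accuracy} $\varepsilon(N)$ if, for all large $N$ and every data set of size $N$, it returns one of the following with probability at least $2/3$:
\begin{itemize}
\item a number within $\varepsilon(N)$ of $L_X^*$; or
\item a finitely supported measure, with rational atoms and weights, whose likelihood gap is at most $\varepsilon(N)$.
\end{itemize}

Randomized Gap-ETH \citep{Dinur,MR} asserts the following for some $c>0$. Given a 3-CNF formula with $n$ variables and $O(n)$ clauses, no bounded-error randomized algorithm can distinguish in time $O(2^{cn})$ whether the formula is satisfiable or every assignment violates at least a fraction $c$ of the clauses.

Call a graph on $n$ vertices \emph{$\gamma$-far} if every assignment of three colors leaves at least $\gamma n$ monochromatic edges. The standard reductions to bounded-degree three-coloring have linear size and preserve both satisfiability and a constant gap \citep{PY,BOT}. Thus the hypothesis provides $c_0>0$, $\gamma\in(0,1)$ and an integer $D\ge2$ with the following property, which is all that we use.
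\begin{quote}
(H) No bounded-error randomized algorithm distinguishes three-colorable graphs from $\gamma$-far graphs, on $n$ vertices and of degree at most $D$, in time $O(2^{c_0n})$.
\end{quote}

\begin{theorem}[Inapproximability of the NPMLE]\label{thm:main}
Assume randomized Gap-ETH. There is $c>0$ such that:
\begin{enumerate}[(i)]
\item for every sufficiently small fixed $\delta>0$, no algorithm has accuracy $\delta\log N$ and running time $O(N^{c\log\log(1/\delta)})$;
\item for every fixed $\beta\in(0,1)$, no algorithm has accuracy $(\log N)^\beta$ and running time $O(N^{c\log\log\log N})$.
\end{enumerate}
Both statements hold even for algorithms that only have to handle data with
\begin{equation}\label{eq:class}
 d\le\log N,\qquad |X_i|^2\le\log N,\qquad X_i\in d^{-1}\mathbb Z^d.
\end{equation}
\end{theorem}
\noindent The proof occupies Sections~\ref{sec:tests}--\ref{sec:samples}.

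The bound of matching order needs no hypothesis. It uses the reweighting step of \eqref{eq:wfr} alone, with $\eta=1$.

\begin{proposition}[Means of resampled observations]\label{prop:upper}
Let the data and the dimension be arbitrary, and let $k\ge1$. Let $\rho_0$ be the law of the mean of $k$ independent draws from $P_N$, and put $\rho_{j+1}=g_{\rho_j}\rho_j$. Then each $\rho_j$ has at most $N^k$ atoms, and
\[
 L_X(\rho_j)-L_X^*\le\Bigl(\frac1k+\frac kj\Bigr)\log N\qquad(j\ge1).
\]
\end{proposition}

\begin{corollary}[The polynomial-time threshold]\label{cor:threshold}
For every fixed $\delta>0$, a deterministic polynomial-time algorithm has accuracy $\delta\log N$. Under randomized Gap-ETH, no randomized polynomial-time algorithm has accuracy $o(\log N)$.
\end{corollary}
\noindent Both statements are proved in Section~\ref{sec:upper}.

\subsection{Distance to the mixture model}
Theorem~\ref{thm:main} rests on an unconditional construction. Let $q$ denote the density of $\mathcal N(0,2I)$, in the dimension of its argument.

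\begin{theorem}\label{thm:density}
Fix an integer $D\ge2$ and $\gamma\in(0,1)$. There are constants $a,C,t_0>0$ with the following property. Let $t\ge t_0$ and $n\ge e^t$ be integers, and put $\delta_t=e^{-at^2}$. Every graph $H$ on $n$ vertices of degree at most $D$ determines a probability density $\mu$ on $\R^d$, where
\begin{equation}\label{eq:dimension}
 \frac n{C\log t}\le d\le\frac{Cn}{\log t},
\end{equation}
such that:
\begin{enumerate}[(i)]
\item $2^{-d}\le\mu/q\le2^d$, the ratio $\mu/q$ is $e^{Cd}$-Lipschitz, and from $(H,t)$ it can be evaluated to $B$ bits at a $B$-bit point in time $e^{Cd}B^{O(1)}$;
\item if $H$ is three-colorable, then $\sup_y|\log\mu(y)-\log f_\rho(y)|\le\delta_t^2d$ for some $\rho\in\mathcal P(\R^d)$;
\item if $H$ is $\gamma$-far, then $\KL(\mu\Vert f_\rho)\ge\delta_td$ for every $\rho\in\mathcal P(\R^d)$.
\end{enumerate}
\end{theorem}

\section{Tests for a coloring with known marginals}\label{sec:tests}
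Fix $m\ge3$ and write $[m]=\{1,\ldots,m\}$. Identify the three colors with the nonzero elements of $\mathbb F_2^2$. The form $\langle x,y\rangle=x_1y_2+x_2y_1$ equals one exactly when $x$ and $y$ are distinct and nonzero.

Orient the edges of $H$ arbitrarily. Attach to each edge a copy of the $m\times m$ grid graph. We speak of the \emph{nodes} and \emph{links} of a grid, and of the vertices and edges of $H$. Row $i$ is the path through the nodes $(i,\cdot)$, and column $j$ is the path through the nodes $(\cdot,j)$.

A \emph{string} consists of a share $b_{v,i}\in\mathbb F_2^2$ for each vertex $v$ and $i\in[m]$, and a bit $c_{e,l}$ for each edge $e$ and link $l$. For $e=(u,v)$ and $i,j\in[m]$, the test $(e,i,j)$ is the equation
\begin{equation}\label{eq:test}
 \sum_{l\ni(i,j)}c_{e,l}=\langle b_{u,i},b_{v,j}\rangle+\mathbf 1_{\{i=j=1\}}\qquad\text{in }\mathbb F_2.
\end{equation}
It reads at most eight bits, whatever the value of $m$.

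The \emph{cell} $(v,i)$ consists of $b_{v,i}$, the bits in row $i$ of each edge leaving $v$, and the bits in column $i$ of each edge entering $v$. We call $i$ the \emph{party} of this cell. The cells partition the string. Each cell has at most $Dm$ bits and is read by at most $Dm$ tests. Test \eqref{eq:test} reads only the cells $(u,i)$ and $(v,j)$.

\begin{lemma}[Soundness]\label{lem:sound}
If $H$ is $\gamma$-far, every string fails at least $\gamma n$ tests.
\end{lemma}
\begin{proof}
Put $\chi_v=\sum_ib_{v,i}$. Suppose that all tests of $e=(u,v)$ pass. Summing \eqref{eq:test} over the nodes counts each link twice and gives $\langle\chi_u,\chi_v\rangle=1$. Replace each zero value of $\chi$ by an arbitrary color. Every monochromatic edge of this coloring has a failed test.
\end{proof}

Given a proper coloring $\chi$, define a law $\nu^\chi$ on strings. Independently for each $v$, draw the shares uniformly subject to $\sum_ib_{v,i}=\chi_v$. Then, independently for each edge, draw its link bits uniformly among those that pass all its tests.

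For a proper subset $J\subsetneq[m]$, define a law $\nu_J$ on the cells of the parties in $J$. Draw their shares independently and uniformly. Then, independently for each edge $e$, draw the bits in the rows and columns indexed by $J$ uniformly among those that pass the tests $(e,i,j)$ with $i,j\in J$. This definition uses no coloring.

\begin{lemma}[Simulation]\label{lem:simulation}
These laws are well defined, and they have the following properties.
\begin{enumerate}[(i)]
\item For every graph and $J'\subseteq J\subsetneq[m]$, the law $\nu_{J'}$ is a marginal of $\nu_J$.
\item For every proper coloring $\chi$ and $J'\subsetneq[m]$, the law $\nu_{J'}$ is a marginal of $\nu^\chi$.
\item If some sets of vertices have pairwise distance at least three in $H$, the corresponding families of cells are mutually independent under $\nu^\chi$.
\end{enumerate}
\end{lemma}
\begin{proof}
In a connected graph, any node parities with even total can be realized by link bits. To see this, pair the odd nodes and add paths joining the pairs.

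We prove (i) and (ii) together, with $J=[m]$ in case (ii). Fix an edge $e=(u,v)$ and the shares of the parties in $J$. Take any bits on the rows and columns indexed by $J'$ that pass the tests in $J'\times J'$. The remaining rows and columns form a connected graph $Q$. Its nodes are those outside $J'\times J'$, and its links are exactly the unassigned ones.

Each remaining test in $J\times J$ prescribes the parity at one node of $Q$. If $J\ne[m]$, some node of $Q$ has no prescription, and we use it to make the total even. If $J=[m]$, the total is $\langle\chi_u,\chi_v\rangle+1=0$. In both cases the assignment extends to one that passes all tests in $J\times J$.

Thus restriction maps the affine solution space for $J$ onto that for $J'$. Taking $J'=\varnothing$ shows that all these spaces are nonempty. A surjective affine map preserves uniform laws. The solution space for $J'$ depends only on the shares of the parties in $J'$, and these are independent and uniform under each law. This proves (i) and (ii).

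For (iii), generate $\nu^\chi$ from independent seeds. The seed of a vertex is its vector of shares. The seed of an edge is a uniform solution of the homogeneous system, which we add to a fixed solution of \eqref{eq:test} determined by the shares. The cells at $v$ depend only on the seeds of $v$, its neighbors and its incident edges. Vertices at distance at least three use disjoint seeds.
\end{proof}

\section{Packing bits into a Gaussian location}\label{sec:packing}
In this section $p\ge2$ is a fixed integer, $t$ is a sufficiently large integer, and
\begin{equation}\label{eq:capacity}
 1\le s\le\frac{t\log t}{4\log(2p+1)}.
\end{equation}

\begin{lemma}[Separated frequencies]\label{lem:frequencies}
There are $\xi_1,\ldots,\xi_s\in(pst)^{-1}\mathbb Z^t$ with $|\xi_b|\le33$ and
\[
 \Bigl|\sum_{b=1}^sj_b\xi_b\Bigr|\ge1\qquad\text{for every nonzero }j\in\{-p,\ldots,p\}^s.
\]
\end{lemma}
\begin{proof}
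For $W\sim\mathcal N(0,I_t)$ and $0<u\le1$, Chernoff's bound gives
\[
 \mathbb P\{|W|\le u\sqrt t\}\le(\sqrt e\,u)^t,\qquad \mathbb P\{|W|>2\sqrt t\}\le e^{-t/2}.
\]
Let the $\xi_b$ be independent copies of $16W/\sqrt t$. For an integer vector $j\ne0$,
\[
 \mathbb P\Bigl\{\Bigl|\sum_bj_b\xi_b\Bigr|<2\Bigr\}=\mathbb P\Bigl\{|W|<\frac{\sqrt t}{8|j|}\Bigr\}\le(4|j|)^{-t}.
\]
At most $(2s+1)^{\sqrt t}$ integer vectors have $|j|^2\le\sqrt t$, because $\|j\|_1\le|j|^2$. The other vectors satisfy $|j|^{-t}\le t^{-t/4}$, and there are at most $(2p+1)^s\le t^{t/4}$ of them. For large $t$,
\[
 se^{-t/2}+(2s+1)^{\sqrt t}4^{-t}+4^{-t}<1.
\]
So some realization has $|\xi_b|\le32$ for all $b$ and all the combinations of norm at least two. Rounding to $(pst)^{-1}\mathbb Z^t$ moves each $\xi_b$ by at most $1/(ps)$, and each combination by at most one.
\end{proof}

We \emph{decode} a point $x\in\R^t$ into $s$ independent random bits. Bit $b$ equals one with probability $\{1-\cos(t\xi_b\cdot x)\}/2$.

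\begin{lemma}[Encoding]\label{lem:encoding}
Put $\tau=e^{-t^2/8}$. For each $z\in\{0,1\}^s$ there is $\rho_z\in\mathcal P(\R^t)$ such that
\begin{equation}\label{eq:channel}
 f_{\rho_z}=q\,(1+r_z),\qquad \|r_z\|_\infty\le\tau,\qquad\int r_z\,q=0.
\end{equation}
If $x\sim\rho_z$, then for each $b$ the decoded bit differs from $z_b$ with probability at most $1/p$.
\end{lemma}
\begin{proof}
Let $\Phi(u)=\sum_{|j|<p}(1-|j|/p)e^{\mathrm iju}\ge0$ be the Fej\'er kernel. Define
\[
 R_z(x)=\prod_{b=1}^s\Phi(t\xi_b\cdot x-\pi z_b),\qquad
 \kappa_z=\int R_z\phi,\qquad \rho_z(dx)=\kappa_z^{-1}R_z(x)\phi(x)\,dx.
\]
Expand the product. The term with index $j=0$ equals one. There are at most $(2p+1)^s$ other terms. Each has a coefficient of modulus at most one and, by Lemma~\ref{lem:frequencies}, a frequency of norm at least $t$.

Completing the square gives
\begin{equation}\label{eq:explicit}
 f_{\rho_z}(y)=q(y)\,\kappa_z^{-1}\,\E R_z(y/2+W'),\qquad W'\sim\mathcal N(0,I_t/2).
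\end{equation}
This expectation multiplies a term of frequency $\omega$ by $e^{-|\omega|^2/4}$. So it lies within
\[
 \zeta=(2p+1)^se^{-t^2/4}\le e^{(t\log t-t^2)/4}
\]
of one. The same holds for $\kappa_z$. Hence $\|r_z\|_\infty\le2\zeta/(1-\zeta)\le\tau$ for large $t$. The integral in \eqref{eq:channel} vanishes because $f_{\rho_z}$ and $q$ are probability densities.

The error probability for bit $b$ is $\kappa_z^{-1}\int R_{z,b}\phi$, where $R_{z,b}$ is obtained by replacing the $b$th factor $\Phi(u)$ by $\Phi(u)(1-\cos u)/2$. The new factor is nonnegative, has degree at most $p$, and has constant term $1/(2p)$. Its other coefficients therefore have modulus at most one. The same expansion bounds the error probability by $\{1/(2p)+\zeta\}/(1-\zeta)\le1/p$.
\end{proof}

\section{A density that imitates a Gaussian mixture}\label{sec:density}
We now prove Theorem~\ref{thm:density}. Choose the constants in the order
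\begin{equation}\label{eq:constants}
 A=3\cdot10^5,\qquad m=8A+4,\qquad p=\lceil8m^2D/\gamma\rceil.
\end{equation}
Let $t$ be large in terms of $D$ and $\gamma$, and put
\[
 k=\Bigl\lfloor\frac{t\log t}{4Dm\log(2p+1)}\Bigr\rfloor,\qquad s=Dmk,\qquad
 \tau=e^{-t^2/8},\qquad\delta_t=\tau^{2A+1}.
\]
Then \eqref{eq:capacity} holds, and $1\le k\le n$. Implied constants below depend only on $D$ and $\gamma$.

\subsection{A nonvanishing lemma}
Consider a finite graph of degree at most $\Delta$, where $\Delta\ge1$. Suppose that a complex weight $w(S)$ is given for every nonempty connected set $S$ of its vertices. Extend $w$ to all sets by taking the product over connected components, with $w(\varnothing)=1$. Define
\[
 Z_U(w)=\sum_{S\subseteq U}w(S).
\]

\begin{lemma}\label{lem:polymer}
Let $\theta=(3\Delta^22^{\Delta+1})^{-1}$, and suppose that $|w(S)|\le\theta^{|S|}$ for every connected $S$. Then no $Z_U$ vanishes, and
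\[
 \bigl|Z_U/Z_{U\setminus\{\sigma\}}-1\bigr|\le\tfrac12\qquad(\sigma\in U).
\]
\end{lemma}
\begin{proof}
We use induction on $|U|$. Write $S^+$ for the union of $S$ and its neighbors. Sorting subsets by the component that contains $\sigma$ gives
\[
 Z_U=Z_{U\setminus\{\sigma\}}+\sum_{\substack{\sigma\in S\subseteq U\\ S\text{ connected}}}w(S)\,Z_{U\setminus S^+}.
\]
Since $|S^+|\le(\Delta+1)|S|$, the induction hypothesis gives $|Z_{U\setminus S^+}|\le2^{(\Delta+1)|S|}|Z_{U\setminus\{\sigma\}}|$. At most $\Delta^{2j}$ connected sets of size $j$ contain $\sigma$, because each is traced by a walk of length $2(j-1)$ from $\sigma$. The ratio therefore differs from one by at most $\sum_{j\ge1}3^{-j}=1/2$.
\end{proof}

\subsection{Construction of the density}
Partition the vertices of $H$ into $\lceil n/k\rceil$ blocks of size at most $k$. A \emph{site} is a pair $\sigma=(\mathcal B,i)$ of a block and a party. Let $\mathcal G$ be the set of sites, and put
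\[
 G=|\mathcal G|=m\lceil n/k\rceil,\qquad d=Gt.
\]
Since $mn/k\le G\le2mn/k$, this dimension satisfies \eqref{eq:dimension}. Write points of $\R^d$ as $y=(y_\sigma)_{\sigma\in\mathcal G}$, with $y_\sigma\in\R^t$. For a string $z$, let $z_\sigma\in\{0,1\}^s$ list the bits of the cells $(v,i)$ with $v\in\mathcal B$, padded with zeros. Each site is read by at most $s$ tests.

Join two distinct sites if their blocks are at distance at most two in $H$. This includes sites with the same block. The resulting graph has degree at most $\Delta=mk(D^2+1)=O(t\log t)$. For large $t$, the constant in Lemma~\ref{lem:polymer} therefore satisfies
\begin{equation}\label{eq:theta}
 \tau^{1/2}\le\theta.
\end{equation}

If $|S|<m$, the parties of the sites in $S$ form a proper subset $J$ of $[m]$. Let $\nu_S$ be the marginal of $\nu_J$ on these sites. By Lemma~\ref{lem:simulation}(i), the laws $\nu_S$ are consistent under restriction. For connected $S$, define
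\begin{equation}\label{eq:weights}
 w_y(S)=\begin{cases}
 \E_{z\sim\nu_S}\prod_{\sigma\in S}r_{z_\sigma}(y_\sigma),&|S|<m,\\
 0,&|S|\ge m,
 \end{cases}
 \qquad\text{and set}\qquad \mu(y)=q(y)Z_{\mathcal G}(w_y).
\end{equation}
The weights are real and $|w_y(S)|\le\tau^{|S|}$. Lemma~\ref{lem:polymer} gives $2^{-G}\le\mu/q\le2^G$.

By \eqref{eq:channel}, a term $w_y(S)$ with $\sigma\in S$ vanishes when integrated against $q(y_\sigma)\,dy_\sigma$. So $\mu$ is a probability density, and its marginal on a set $U$ of sites is $q\,Z_U(w_y)$. Suppose that $U$ is a single site or a pair of adjacent sites. Then all its nonempty subsets are connected and have fewer than $m$ elements. By consistency, the marginal is
\begin{equation}\label{eq:marginal}
 \mu_U(y_U)=\E_{z\sim\nu_U}\prod_{\sigma\in U}f_{\rho_{z_\sigma}}(y_\sigma).
\end{equation}
This identity holds whether or not $H$ is three-colorable.

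We check the rest of part (i). Since $t\le\log n$, \eqref{eq:dimension} shows that both $n^{O(1)}$ and $\exp(t^{O(1)})$ are $e^{O(d)}$. The frequencies in Lemma~\ref{lem:frequencies} can be found by exhaustive search in time $\exp(t^{O(1)})$. Each $\nu_S$ involves the shares of $O(k)$ vertices and the grids of $O(k)$ edges, so it can be tabulated by enumerating $2^{O(s)}$ assignments.

By \eqref{eq:explicit}, $r_z$ is an explicit trigonometric polynomial with $2^{O(s)}$ terms. Its frequencies have norm $O(st)$, and its nonconstant coefficients have total modulus at most one. Finally, $Z_{\mathcal G}$ has $2^G$ terms, each an average of products of at most $G$ such polynomials. The Lipschitz bound and the evaluation time follow.

\subsection{Colorable graphs}
Let $\chi$ be a proper coloring, and put
\[
 \rho=\E_{z\sim\nu^\chi}\bigotimes_{\sigma\in\mathcal G}\rho_{z_\sigma},\qquad
 w_y^\chi(S)=\E_{z\sim\nu^\chi}\prod_{\sigma\in S}r_{z_\sigma}(y_\sigma)\quad(S\subseteq\mathcal G).
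\]
Lemma~\ref{lem:simulation}(iii) shows that $w_y^\chi$ is multiplicative over connected components. Expanding $\prod_\sigma(1+r_{z_\sigma})$ gives $f_\rho(y)=q(y)Z_{\mathcal G}(w_y^\chi)$. By Lemma~\ref{lem:simulation}(ii), $w_y^\chi(S)=w_y(S)$ whenever $|S|<m$.

Fix $y$, and consider the polynomials
\[
 P(\lambda)=\sum_{S\subseteq\mathcal G}\lambda^{|S|}w_y(S),\qquad
 P^\chi(\lambda)=\sum_{S\subseteq\mathcal G}\lambda^{|S|}w_y^\chi(S).
\]
By \eqref{eq:theta}, Lemma~\ref{lem:polymer} applies to both on the complex disc $|\lambda|\le\tau^{-1/2}$. Each polynomial is there a product of $G$ holomorphic ratios that lie within $1/2$ of one. Summing their principal logarithms gives holomorphic functions $\log P$ and $\log P^\chi$. They vanish at zero and have modulus at most $G$.

The two polynomials agree through degree $m-1$. So $\log P-\log P^\chi$ vanishes to order at least $m$ at zero. The Schwarz lemma gives
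\[
 |\log\mu(y)-\log f_\rho(y)|=|\log P(1)-\log P^\chi(1)|\le2G\tau^{m/2}\le\delta_t^2d.
\]
The last step uses $m/2=4A+2$ and $t\ge2$. This proves part (ii).

\subsection{Graphs that are far from colorable}
Let $H$ be $\gamma$-far. Decode $x\in\R^d$ into a random string, independently at each site. For a test $T$, let $V_T(x)$ be the probability that this string fails $T$. Lemma~\ref{lem:sound} gives
\begin{equation}\label{eq:V}
 \sum_TV_T(x)\ge\gamma n\qquad(x\in\R^d).
\end{equation}

The function $V_T$ is a sum of at most $2^8$ products of at most eight factors $\{1\pm\cos(t\xi_b\cdot x_\sigma)\}/2$. Hence
\[
 V_T(x)=\sum_\omega\alpha_\omega e^{\mathrm i\omega\cdot x},\qquad
 \sum_\omega|\alpha_\omega|\le2^8,\qquad|\omega|\le264t.
\]
Put $F_T(y)=\sum_\omega\alpha_\omega e^{|\omega|^2/2}e^{\mathrm i\omega\cdot y}$. This real function depends only on the sites read by $T$, and
\begin{equation}\label{eq:F}
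 F_T*\phi=V_T,\qquad\|F_T\|_\infty\le2^8e^{(264t)^2/2}=2^8\tau^{-278784}\le\tau^{-A}.
\end{equation}
The exponent here does not depend on $m$ or $p$. This is why the order of choices in \eqref{eq:constants} is possible.

Let $F=\sum_TF_T$. We first bound its mean under $\mu$. The set $U$ of sites read by $T$ is a single site or an adjacent pair. By \eqref{eq:marginal} and \eqref{eq:F},
\[
 \int F_T\,\mu=\E_{z\sim\nu_U}\int V_T\,d\Bigl(\bigotimes_{\sigma\in U}\rho_{z_\sigma}\Bigr)\le\frac8p.
\]
Indeed, $z$ passes $T$ almost surely, so a failure requires one of at most eight bits to be decoded incorrectly. There are at most $m^2Dn/2$ tests. Our choice of $p$ gives
\begin{equation}\label{eq:mean}
 \int F\mu\le\gamma n/2.
\end{equation}

Next let $Y\sim\mathcal N(x,I_d)$. By \eqref{eq:V}, $\E F(Y)\ge\gamma n$. The $G$ vectors $Y_\sigma$ are independent, and changing one of them changes $F$ by at most $2s\tau^{-A}$. The bounded differences inequality \citep{McDiarmid} gives
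\[
 \log\E e^{-\lambda F(Y)}\le-\lambda\gamma n+\tfrac12\lambda^2Gs^2\tau^{-2A}\qquad(\lambda>0).
\]
This bound is uniform in $x$, so it also holds for $Y\sim f_\rho$, for every $\rho$. The variational inequality for relative entropy and \eqref{eq:mean} yield
\[
 \KL(\mu\Vert f_\rho)\ge-\lambda\int F\mu-\log\int e^{-\lambda F}f_\rho
 \ge\tfrac12\lambda\gamma n-\tfrac12\lambda^2Gs^2\tau^{-2A}.
\]
Optimize over $\lambda$ and use $n\ge kG/(2m)=sG/(2Dm^2)$. For large $t$,
\[
 \KL(\mu\Vert f_\rho)\ge\frac{\gamma^2n^2\tau^{2A}}{8Gs^2}
 \ge\frac{\gamma^2}{32D^2m^4t}\,\tau^{2A}d\ge\tau^{2A+1}d.
\]
This proves part (iii) and completes the proof of Theorem~\ref{thm:density}, with $a=(2A+1)/8$.\qed

\section{Finite samples and the lower bound}\label{sec:samples}
We need a sample of size $e^{O(d)}$ in which the implied constant does not depend on $t$. Let $\Pi(y)=0$ if $|y|^2>32d$. Otherwise let $\Pi(y)$ round each coordinate of $y$ toward zero to a multiple of $1/d$. Write $h(\mu)=-\int\mu\log\mu$.

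\begin{lemma}[Sampling]\label{lem:sampling}
Let $d$ be sufficiently large, and let $\mu$ be a density with $2^{-d}\le\mu/q\le2^d$. Let $N\ge e^{33d}$ and $X_i=\Pi(Y_i)$, where $Y_1,\ldots,Y_N$ are independent with density $\mu$. With probability at least $0.99$,
\[
 \Bigl|L_X^*-h(\mu)-\inf_\rho\KL(\mu\Vert f_\rho)\Bigr|\le10.
\]
\end{lemma}
\begin{proof}
Put $\ell_\rho=-\log(f_\rho/M)\ge0$, and let $\Lambda(P)=\inf_\rho\int\ell_\rho\,dP$ for a probability measure $P$. The quantity to be bounded is $|\Lambda(P_N)-\Lambda(\mu)|$. Let $P=\Pi_\#\mu$.

We first compare $P$ with $\mu$. Write $\E_y$ for expectation under the posterior law of $x\sim\rho$ given the observation $y$. Jensen's inequality gives
\[
 \tfrac12|\nabla\ell_\rho(y)|^2=\tfrac12|y-\E_yx|^2\le\log\E_ye^{|y-x|^2/2}=\ell_\rho(y).
\]
So $\sqrt{\ell_\rho}$ is $2^{-1/2}$-Lipschitz. For $Y\sim\mu$,
\begin{equation}\label{eq:tail}
 \E e^{|Y|^2/8}\le2^d\int e^{|y|^2/8}q(y)\,dy=2^{3d/2}.
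\end{equation}
If $|y|^2>32d$, then $|y|^2\le16e^{|y|^2/16}\le16e^{-2d}e^{|y|^2/8}$. Hence, for large $d$,
\[
 \E|\Pi(Y)-Y|^2\le d^{-1}+16e^{-2d}2^{3d/2}\le2/d.
\]
Minkowski's inequality now gives $|\sqrt{\Lambda(P)}-\sqrt{\Lambda(\mu)}|\le d^{-1/2}$. A point mass at the origin shows that $\Lambda(P)\le16d$. Therefore $|\Lambda(P)-\Lambda(\mu)|\le9$.

We next compare $P_N$ with $P$. Both are supported in the ball $|y|^2\le32d$. Put $\bar\ell_\rho=\min\{\ell_\rho,16d\}$, and let $\rho'$ be the equal mixture of $\rho$ and a point mass at the origin. On this ball,
\[
 \ell_{\rho'}-\log2\le\bar\ell_\rho\le\ell_\rho.
\]
Replacing $\ell_\rho$ by $\bar\ell_\rho$ thus lowers each of $\Lambda(P)$ and $\Lambda(P_N)$ by an amount in $[0,\log2]$.

The function $\bar\ell_\rho$ is an $e^{16d}$-Lipschitz function of $f_\rho/M$. The latter lies in the unit ball of the reproducing kernel Hilbert space of $e^{-|x-y|^2/2}$. This ball has Rademacher complexity at most $N^{-1/2}$. Symmetrization and the contraction principle \citep[Theorem~4.12]{LT} each cost a factor of two and give
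\[
 \E\sup_\rho\Bigl|\int\bar\ell_\rho\,d(P_N-P)\Bigr|\le4e^{16d}N^{-1/2}\le4e^{-d/2}.
\]
By Markov's inequality, $|\Lambda(P_N)-\Lambda(P)|\le\log2+1/4<1$ with probability at least $0.99$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c_0,\gamma,D$ from (H). Suppose that an algorithm has accuracy $\varepsilon(N)$ on the class \eqref{eq:class} and runs in time $O(N^K)$, where $K$ may depend on $N$. If it returns a measure, evaluate the loss of that measure to within one. This takes time polynomial in $N$ and in the length of the output. The median of a constant number of runs is then a number $\widehat L$ with $|\widehat L-L_X^*|\le\varepsilon(N)+1$, with probability at least $0.99$.

Given a graph $H$ and an integer $t$, let $\mu$ be the density of Theorem~\ref{thm:density}, and put $N=\lceil e^{33d}\rceil$. Draw $Y_1,\ldots,Y_N$ from $\mu$ by rejection sampling: propose $y\sim q$ and accept it with probability $2^{-d}\mu(y)/q(y)$. With probability at least $0.99$, at most $100\cdot2^dN$ proposals are needed. We stop after that many. The data $X_i=\Pi(Y_i)$ satisfy \eqref{eq:class}.

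Put $\widehat h=-N^{-1}\sum_i\log\mu(Y_i)$. Since $|\log\mu(y)|=O(d+|y|^2)$, \eqref{eq:tail} shows that $\widehat h$ has variance $O(d^2/N)$. So $|\widehat h-h(\mu)|\le1/2$ with probability at least $0.99$.

These steps need only $d^{O(1)}$ bits of precision. Indeed, $\mu/q$ is $e^{Cd}$-Lipschitz and at least $2^{-d}$, and there are $e^{O(d)}$ proposals. With probability at least $0.99$, no proposal or acceptance variable is close enough to a decision boundary to be affected by rounding. On this event the data are unchanged, and $\widehat h$ changes by at most $1/2$.

By Lemma~\ref{lem:sampling}, with probability at least $0.95$,
\[
 \Bigl|\widehat L-\widehat h-\inf_\rho\KL(\mu\Vert f_\rho)\Bigr|\le\varepsilon(N)+12.
\]
Suppose that $\delta_t<1/4$ and
\begin{equation}\label{eq:margin}
 \varepsilon(N)+12\le\delta_td/4.
\end{equation}
By Theorem~\ref{thm:density}(ii) and (iii), comparing $\widehat L-\widehat h$ with $\delta_td/2$ distinguishes three-colorable graphs from $\gamma$-far graphs. By \eqref{eq:dimension}, the total time for large $n$ is at most
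\begin{equation}\label{eq:time}
 \exp\{C_1(K+1)n/\log t\},
\end{equation}
where $C_1$ depends only on $D$ and $\gamma$. Choose $c>0$ with $5C_1c<c_0\log2$.

For (i), let $t$ be the largest integer with $\delta_t\ge200\delta$. Then $\delta\log N\le34\delta d\le0.17\delta_td$, so \eqref{eq:margin} holds for large $n$. For small $\delta$, we have $t\ge t_0$ and $\log\log(1/\delta)\le3\log t$. Thus $K=c\log\log(1/\delta)$ satisfies $K+1\le5c\log t$, and \eqref{eq:time} contradicts (H).

For (ii), let $t=\lfloor(\log n)^{1/3}\rfloor$. Both $\delta_td$ and $\log N$ are $n^{1-o(1)}$. So \eqref{eq:margin} holds with $\varepsilon(N)=(\log N)^\beta$ for large $n$. Moreover, $\log\log\log N=(3+o(1))\log t$. Thus $K=c\log\log\log N$ satisfies $K+1\le5c\log t$ for large $n$, and \eqref{eq:time} again contradicts (H).
\end{proof}

\section{Reweighting means of resampled observations}\label{sec:upper}
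Let $I$ be uniform on $\{1,\ldots,N\}$. For a random vector $\Theta$ coupled with $I$, define
\[
 \mathcal C(\Theta)=\tfrac12\E|X_I-\Theta|^2+\mathsf I(I;\Theta),
\]
where $\mathsf I$ denotes mutual information. The Gibbs variational formula, applied to each observation, gives
\[
 L_X(\rho)+\log M=\min_\Theta\bigl\{\mathcal C(\Theta)+\KL(\operatorname{law}\Theta\Vert\rho)\bigr\}.
\]
Consequently,
\begin{equation}\label{eq:gibbs}
 L_X(\operatorname{law}\Theta)+\log M\le\mathcal C(\Theta),\qquad
 L_X^*+\log M=\inf_\Theta\mathcal C(\Theta).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Given $\Theta$, draw $I_1,\ldots,I_k$ from the conditional law of $I$, conditionally independently of each other and of $I$. Let $\Theta'=k^{-1}\sum_lX_{I_l}$. Data processing gives $\mathsf I(I;\Theta')\le\mathsf I(I;\Theta)$. Also,
\[
 \E|X_I-\Theta'|^2=(1+1/k)\,\E\bigl|X_I-\E(X_I\mid\Theta)\bigr|^2\le(1+1/k)\,\E|X_I-\Theta|^2.
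\]
Let $\rho^\dagger$ minimize $L_X$ among measures on the finite support of $\rho_0$. This support contains all values of $\Theta'$. By \eqref{eq:gibbs} and \eqref{eq:trivial},
\begin{equation}\label{eq:grid}
 L_X(\rho^\dagger)-L_X^*\le(L_X^*+\log M)/k\le(\log N)/k.
\end{equation}

Optimality gives $g_{\rho^\dagger}=1$ on the support of $\rho^\dagger$. At such points, Jensen's inequality yields
\[
 \log g_{\rho_j}(x)\ge\frac1N\sum_i\frac{\phi(x-X_i)}{f_{\rho^\dagger}(X_i)}\log\frac{f_{\rho^\dagger}(X_i)}{f_{\rho_j}(X_i)}.
\]
Integrating against $\rho^\dagger$ gives
\[
 \KL(\rho^\dagger\Vert\rho_j)-\KL(\rho^\dagger\Vert\rho_{j+1})\ge L_X(\rho_j)-L_X(\rho^\dagger).
\]
Jensen's inequality also gives $L_X(\rho_{j+1})-L_X(\rho_j)\le-\int g_{\rho_j}\log g_{\rho_j}\,d\rho_j\le0$. Every atom of $\rho_0$ has mass at least $N^{-k}$, so $\KL(\rho^\dagger\Vert\rho_0)\le k\log N$. Summing over the steps gives $L_X(\rho_j)-L_X(\rho^\dagger)\le(k/j)\log N$. Add \eqref{eq:grid}.
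\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Take $k=\lceil3/\delta\rceil$ and run $k^2$ steps. The gap is at most $(2\delta/3)\log N$. Since $L_X(\rho_j)+\log M\le L_X(\rho_0)+\log M\le k\log N$, every fitted value stays above $MN^{-kN}$. Polynomially many bits therefore keep the rounding error below $(\delta/3)\log N$. The second assertion follows from Theorem~\ref{thm:main}(i), with $\delta$ so small that $c\log\log(1/\delta)$ exceeds the exponent of the running time on the class \eqref{eq:class}.
\end{proof}

\section{Consequences and the limits of initialization}\label{sec:consequences}
For WFR descent from the empirical measure, a logarithmic gap occurs without any complexity assumption.

\begin{proposition}[Products of the triangle]\label{prop:triangle}
Let $\delta_\triangle=\frac{22}{15}\log3-\log5>0$. For every $k\ge1$, there are $N=3^k$ observations in $\R^{2k}$ with the following property. For each $\eta\in(0,1]$, the iteration \eqref{eq:wfr} started at $P_N$ converges to a measure whose likelihood gap is at least $(\delta_\triangle/\log3)\log N$.
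\end{proposition}
\begin{proof}
\citet[Section~5.1 and Lemma~5.2]{Wang} prove the following for the centered equilateral triangle of squared radius $\frac53\log3$. Start from the empirical measure. Each iterate and each transported measure $\rho$ satisfies $g_\rho=1$ on its support. The iterates converge, and the loss of the limit exceeds that of a point mass at the origin by $\delta_\triangle$.

Take the $k$-fold Cartesian power of this triangle as the data. Then $g_{\rho^{\otimes k}}(x)=\prod_lg_\rho(x_l)$. Each factor equals one on the support. So transport acts separately on the $k$ factors, and reweighting has no effect. The iterates are the $k$-fold products of the planar iterates. The loss is additive over the factors, which gives a gap of at least $k\delta_\triangle$.
\end{proof}

Theorem~\ref{thm:main} shows that, under randomized Gap-ETH, this order cannot be avoided. Consider any version of WFR descent that runs in polynomial time. It may choose its initial particles freely, adapt its step sizes, add particles or restart. There are then $\delta>0$ and arbitrarily large data sets on which its gap exceeds $\delta\log N$ with probability greater than $1/3$. Hence any descent method started at $P_N$ already has the best possible worst-case order, by \eqref{eq:trivial}.

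The same optimization problem arises in the estimation of rate--distortion functions \citep{YENM}. Define
\[
 \mathcal R_X(u)=\inf\{\mathsf I(I;\Theta):\E|X_I-\Theta|^2\le u\}\in[0,\log N].
\]

\begin{corollary}[Rate--distortion functions]
Under randomized Gap-ETH, no bounded-error randomized polynomial-time algorithm approximates $\mathcal R_X(u)$ within $o(\log N)$ for all data sets and positive integers $u$.
\end{corollary}
\begin{proof}
By \eqref{eq:gibbs}, $L_X^*+\log M=\inf_{u\ge0}\{\mathcal R_X(u)+u/2\}$. Only $u\le2\log N$ matters, and $\mathcal R_X$ is nonincreasing. Restricting $u$ to the positive integers up to $2\log N+1$ changes the infimum by at most $1/2$. Run the algorithm repeatedly at each such $u$ and take medians. This gives accuracy $o(\log N)$, contrary to Corollary~\ref{cor:threshold}.
\end{proof}

An algorithm that returns a measure has to succeed only on the data built from three-colorable graphs for the reduction to work. For $\gamma$-far graphs, with high probability no measure has a loss below the threshold. Thus finding a good mixing distribution is hard even for truncated and rounded samples from a nearly well-specified density. Its logarithm is within $\delta_t^2d$ of that of a Gaussian mixture, while the unattainable gap has the much larger order $\delta_td$.

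The lower bound is asymptotic, and its constants are very small. It does not cover fixed dimension or samples drawn exactly from a Gaussian mixture. We also do not determine the optimal dependence of the running-time exponent on $\delta$.

\begin{thebibliography}{99}\small
\bibitem[Altschuler and Boix-Adser\`a(2022)]{AB} Altschuler, J. M. and Boix-Adser\`a, E. (2022). Wasserstein barycenters are NP-hard to compute. \emph{SIAM J. Math. Data Sci.} \textbf{4}.
\bibitem[Barvinok(2016)]{Barvinok} Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.
\bibitem[Bogdanov et al.(2002)]{BOT} Bogdanov, A., Obata, K. and Trevisan, L. (2002). A lower bound for testing 3-colorability in bounded-degree graphs. In \emph{FOCS}.
\bibitem[Broadbent and Grilo(2022)]{BG} Broadbent, A. and Grilo, A. B. (2022). QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. \emph{SIAM J. Comput.} \textbf{51}.
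\bibitem[Csisz\'ar and Tusn\'ady(1984)]{CT} Csisz\'ar, I. and Tusn\'ady, G. (1984). Information geometry and alternating minimization procedures. \emph{Statist. Decisions}, Suppl.~1.
\bibitem[Diakonikolas et al.(2018)]{DSS} Diakonikolas, I., Sidiropoulos, A. and Stewart, A. (2018). A polynomial time algorithm for maximum likelihood estimation of multivariate log-concave densities. arXiv:1812.05524.
\bibitem[Dinur(2016)]{Dinur} Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.
\bibitem[Erd\H os and R\'enyi(1963)]{ER} Erd\H os, P. and R\'enyi, A. (1963). On two problems of information theory. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} \textbf{8}.
\bibitem[Feige and Kilian(1998)]{FK} Feige, U. and Kilian, J. (1998). Zero knowledge and the chromatic number. \emph{J. Comput. System Sci.} \textbf{57}.
\bibitem[Gruber and Kunz(1971)]{GK} Gruber, C. and Kunz, H. (1971). General properties of polymer systems. \emph{Comm. Math. Phys.} \textbf{22}.
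\bibitem[Gupta and Mukherjee(2026)]{GM} Gupta, P. and Mukherjee, S. (2026). Certified algorithms for Gaussian location mixture NPMLEs via discretized gradient flows. arXiv:2611.19882.
\bibitem[Inaba et al.(1994)]{IKI} Inaba, M., Katoh, N. and Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In \emph{SoCG}.
\bibitem[Ishai et al.(2003)]{ISW} Ishai, Y., Sahai, A. and Wagner, D. (2003). Private circuits: securing hardware against probing attacks. In \emph{CRYPTO}.
\bibitem[Kiefer and Wolfowitz(1956)]{KW} Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} \textbf{27}.
\bibitem[Kilian et al.(1997)]{KPT} Kilian, J., Petrank, E. and Tardos, G. (1997). Probabilistically checkable proofs with zero knowledge. In \emph{STOC}.
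\bibitem[Koteck\'y and Preiss(1986)]{KP} Koteck\'y, R. and Preiss, D. (1986). Cluster expansion for abstract polymer models. \emph{Comm. Math. Phys.} \textbf{103}.
\bibitem[Ledoux and Talagrand(1991)]{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Lee et al.(2019)]{Lee} Lee, J. C. H., Li, J., Musco, C., Phillips, J. M. and Tai, W. M. (2019). Finding the mode of a kernel density estimate. arXiv:1912.07673.
\bibitem[Luo et al.(2023)]{LMW} Luo, X., Musco, C. and Widdershoven, C. (2023). Dimensionality reduction for general KDE mode finding. In \emph{ICML}.
\bibitem[Manurangsi and Raghavendra(2017)]{MR} Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{ICALP}.
\bibitem[McDiarmid(1989)]{McDiarmid} McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge Univ. Press.
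\bibitem[Papadimitriou and Yannakakis(1991)]{PY} Papadimitriou, C. H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.} \textbf{43}.
\bibitem[Polyanskiy and Sellke(2025)]{PS} Polyanskiy, Y. and Sellke, M. (2025). Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193.
\bibitem[Soloff et al.(2025)]{SGS} Soloff, J. A., Guntuboyina, A. and Sen, B. (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. \emph{J. R. Stat. Soc. Ser. B} \textbf{87}.
\bibitem[Tosh and Dasgupta(2018)]{TD} Tosh, C. and Dasgupta, S. (2018). Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. \emph{J. Mach. Learn. Res.} \textbf{18}.
\bibitem[Tseitin(1968)]{Tseitin} Tseitin, G. S. (1968). On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}.
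\bibitem[Wang et al.(2026)]{Wang} Wang, X., Jiang, Z., Li, Z., Liu, M., Wang, Y. and Yang, J. (2026). Convergence and global optimality of Wasserstein--Fisher--Rao descent for Gaussian mixtures. arXiv:2611.14428.
\bibitem[Yan et al.(2024)]{YWR} Yan, Y., Wang, K. and Rigollet, P. (2024). Learning Gaussian mixtures using the Wasserstein--Fisher--Rao gradient flow. \emph{Ann. Statist.} \textbf{52}.
\bibitem[Yang et al.(2023)]{YENM} Yang, Y., Eckstein, S., Nutz, M. and Mandt, S. (2023). Estimating the rate-distortion function by Wasserstein gradient descent. In \emph{NeurIPS}.
\end{thebibliography}
\end{document}
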